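# A COUNTEREXAMPLE TO THE DELTA METHOD FORMULA FOR STOCHASTIC PROGRAMS WITH SAMPLED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We show that differentiability of the optimal value in the Lipschitz norm does not determine the asymptotic distribution of its sample average estimator. We give two programs with six variables and four equations whose optimal values are Fréchet differentiable in that norm. One is cubic, and the other is semialgebraic and metrically regular. For both, bounded and uniformly Lipschitz integrands produce every limit law that stochastically dominates the predicted normal law, as well as inconsistency or almost sure infeasibility. Within a family of homogeneous programs, such behavior occurs exactly when the suspension of an associated map of spheres is null-homotopic.

We also consider metrically regular programs with a unique, interior solution and square integrable Lipschitz integrands. There the predicted expansion is correct if the covariance matrix of the equations is nonsingular or, for semialgebraic equations, has corank at most two. Our example has corank three.

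Keywords: Stochastic programming, sample average approximation, optimal value function, delta method, metric regularity, asymptotic distribution, Hopf map.

## 1. Introduction

Let $S\subset\mathbb R^k$ be compact and consider the program

$$(\mathbf P_0)\qquad\begin{array}{lll}\text{minimize}&f_0(x),&x\in S,\\ \text{subject to}&f_i(x)=0,&i=1,\dots,q,\\ &f_i(x)\le0,&i=q+1,\dots,r,\end{array}$$

whose data $\mu=(f_0,\dots,f_r)$ are expectations, $\mu(x)=E\{g(x,\omega)\}$. An iid sample $\omega_1,\dots,\omega_n$ gives the estimate

$$\psi_n(x)=(\psi_{0n}(x),\dots,\psi_{rn}(x))=n^{-1}\sum_{j=1}^n g(x,\omega_j).$$

Write $\bar\varphi(\xi)$ for the optimal value of the program with data $\xi$, equal to $+\infty$ if that program is infeasible. We study $\hat\varphi_n=\bar\varphi(\psi_n)$ as an estimator of $\varphi_0=\bar\varphi(\mu)$.

Shapiro [17] derived the asymptotics of $\hat\varphi_n$ by differentiating $\bar\varphi$. For a fixed feasible set, and for convex programs, the derivative is taken in the sup-norm, where Lipschitz integrands obey a central limit theorem. Recent work along these lines includes [13,14]. For smooth nonconvex programs with equations and unique multipliers, his theorem 3.6 gives the derivative in the stronger Lipschitz norm. He observed that it points to a normal limit, and left open what regularity of $g$ would justify that conclusion.

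The difficulty is that Lipschitz integrands need not obey even a law of large numbers in the Lipschitz norm. Tian and Royset [18,19] proved this and obtained spurious local minimizers as a consequence. Global optimal values behave well in their examples. Lew, Bonalli and Pavone [11] showed that sampled equations may be infeasible. In their examples a small constant shift already destroys feasibility, so $\bar\varphi$ is discontinuous in every norm. These results leave open whether a derivative in the Lipschitz norm, when it exists, gives the correct asymptotics of $\hat\varphi_n$.

We show that it need not. One counterexample is

$$\text{minimize }\theta^2\quad\text{subject to}\quad s=0,\quad y_1^2\bar y_2=0,\quad |y_1|^2=|y_2|^2,\tag{1.1}$$

with $(\theta,s,y_1,y_2)$ in a cube of $\mathbb R^2\times\mathbb C^2$. We determine all its possible limit laws. A Lipschitz variant of (1.1) is metrically regular and behaves in the same way.

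The construction stores information about the sample in the low order digits of the right hand side of the equation $s=0$. Every nearly feasible point is thereby forced into a small region where all $n$ observations perturb the equations in the same way. There the perturbation removes the solutions.

Several ingredients come from earlier work. The use of a coin that shows the same face in all $n$ observations is taken from [18]. Storing a sample in a decision variable is a device from lower bounds for gradient methods [16]. The relation between removable zeros and maps of spheres is classical [8], and Franek and Krčál [5] use the cone over the Hopf map in this connection. The new step is to make sample means from one fixed distribution carry out the removal, almost surely, at every large sample size.

Section 2 formulates the expansion predicted by the delta method, and section 3 contains the counterexamples. Section 4 gives conditions under which the expansion holds, and in particular confirms the normal limit suggested in [17] for the programs considered there. The longer proofs are in the appendix.

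Norms of vectors are Euclidean, $B(y,\rho)$ is a closed ball and $\mathbb S^m$ is the unit sphere of $\mathbb R^{m+1}$. For $u=(u_0,\dots,u_r)$ we put $u_I=(u_1,\dots,u_q)$, and we write $F=(f_1,\dots,f_q)$. The Lipschitz constant of $\zeta$ on $S$ is $\operatorname{lip}(\zeta)$.

## 2. General framework

The following assumption is in force throughout.

ASSUMPTION A

The data $\mu$ are Lipschitz on $S$, and $(\mathbf P_0)$ has a unique optimal solution $x_0$.

The *Lipschitz norm* is $\|\zeta\|_{\rm Lip}=\|\zeta(x_0)\|+\operatorname{lip}(\zeta)$. We call an integrand $g$ with mean $\mu$ *admissible* if it meets the conditions used in [17]:

(a) $g(x,\cdot)$ is measurable for each $x\in S$;

(b) $E\|g(x_0,\omega)\|^2<\infty$;

(c) $\operatorname{lip}(g(\cdot,\omega))\le b(\omega)$, where $E\{b^2\}<\infty$.

We denote by $\Sigma$ the covariance matrix of $g_I(x_0,\omega)$. Its *corank* is $q-\operatorname{rank}\Sigma$.

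For admissible $g$, the processes $Z_n=n^{1/2}(\psi_n-\mu)$ converge in distribution in $C(S)^{r+1}$ to a centered Gaussian process $Z$ [9]. The functions $\bar\varphi$ and $\operatorname{lip}$ are lower semicontinuous on this space, hence Borel. To prove that a Borel function of $Z_n$ tends to zero in probability, we may assume by Skorohod's representation theorem that $Z_n\to Z$ almost surely. It therefore suffices to study deterministic sequences

$$\xi_n=\mu+t_n\zeta_n,\qquad t_n\to0^+,\qquad \zeta_n\to\zeta\ \text{ in }C(S)^{r+1},\qquad w=\zeta(x_0).\tag{2.1}$$

Compactness of $S$ and assumption A give the implication

$$x_n\text{ feasible for }\xi_n,\quad\limsup \xi_{0n}(x_n)\le\varphi_0\quad\Longrightarrow\quad x_n\to x_0.\tag{2.2}$$

This holds for any data $\xi_n$ converging uniformly to $\mu$.

For a constant vector $u\in\mathbb R^{r+1}$, let $\Phi(u)$ be the feasible set and $v(u)$ the optimal value of the program with data $\mu+u$. The next assumption is made only where stated. It is the usual nonsmooth counterpart of the Mangasarian–Fromovitz condition.

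ASSUMPTION B (*metric regularity*)

There is $\kappa>0$ such that, for all $x\in S$ near $x_0$ and all $u$ near $0$,

$$\operatorname{dist}(x,\Phi(u))\le\kappa\Big(\|F(x)+u_I\|+\sum_{i>q}[f_i(x)+u_i]^+\Big).$$

Take $u_I=-a$ and $u_i=-[f_i(x)]^+$ for $i>q$. It follows that for $x\in S$ near $x_0$ and $a\in\mathbb R^q$ near $0$ there is $x'\in S$ with

$$F(x')=a,\qquad\|x'-x\|\le\kappa\|F(x)-a\|.\tag{2.3}$$

The following lemma rests on the standard Lyusternik–Graves iteration (see [4]).

LEMMA 2.1

Under assumptions A and B, the function $v$ is Lipschitz near $0$, and every sequence (2.1) satisfies

$$\bar\varphi(\xi_n)\ge v(t_nw)-o(t_n).\tag{2.4}$$

If moreover $\operatorname{lip}(t_n\zeta_n)\to0$, then

$$\bar\varphi(\xi_n)=v(t_nw)+o(t_n).\tag{2.5}$$

*Proof*

Assumption B at $x=x_0$ gives $v(u)\le\varphi_0+C\|u\|$. By (2.2), optimal solutions for $\mu+u$ tend to $x_0$ as $u\to0$. Assumption B at these solutions gives $v(u')\le v(u)+C\|u'-u\|$ for small $u,u'$.

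For (2.4), only indices with $\bar\varphi(\xi_n)\le v(t_nw)$ matter. Along them, optimal solutions $x_n$ for $\xi_n$ tend to $x_0$. Since $x_n\in\Phi(t_n\zeta_n(x_n))$,

$$\bar\varphi(\xi_n)\ge v(t_n\zeta_n(x_n))=v(t_nw)+o(t_n).$$

For (2.5), fix $\epsilon>0$ and obtain $u$ from $w$ by adding $\epsilon$ to each coordinate $i>q$. Start at an optimal solution $x^0$ for $\mu+t_nu$, and use (2.3) to solve $F(x^{j+1})=-t_n\zeta_{n,I}(x^j)$ successively. The first step has length $o(t_n)$, and each later step is at most $\kappa\operatorname{lip}(t_n\zeta_n)$ times the preceding one. For large $n$ the iterates therefore converge to a solution of the perturbed equations within $o(t_n)$ of $x^0$. The slack $\epsilon t_n$ makes this point feasible. Hence $\bar\varphi(\xi_n)\le v(t_nu)+o(t_n)$, and we let $\epsilon\to0$. □

By the Arzelà–Ascoli theorem, (2.5) implies

$$\bar\varphi(\mu+\zeta)=v(\zeta(x_0))+o(\|\zeta\|_{\rm Lip}).\tag{2.6}$$

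The delta method in the Lipschitz norm thus predicts that

$$\hat\varphi_n=v\big(\psi_n(x_0)-\mu(x_0)\big)+o_p(n^{-1/2}).\tag{2.7}$$

When $v$ is differentiable at $0$, this makes $\hat\varphi_n$ asymptotically normal. Under assumption B, the inequality "$\ge$" in (2.7) follows from (2.4). By passing to almost surely convergent subsequences in (2.5), we obtain equality whenever

$$\operatorname{lip}(\psi_n-\mu)\to0\quad\text{in probability}.\tag{2.8}$$

Tian and Royset [19, theorems 3.6 and 4.12] prove (2.8) when the functions $g(\cdot,\omega)$ are semialgebraic, or form a separable family in the Lipschitz norm. The latter case includes continuously differentiable integrands on a cube. Our question is what remains true without (2.8).

## 3. Non-normal asymptotics of the optimal value

Let $m,c\ge2$ and $d\ge1$. Let $H:\mathbb R^m\to\mathbb R^c$ be locally Lipschitz and vanish only at $0$, with each component positively homogeneous of some degree at least one. For $x=(\theta,s,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$, consider

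$$\text{minimize }\theta^2,\quad x\in[-2,2]^{1+d+m},\qquad\text{subject to}\quad s=0,\quad H(y)=0.\tag{3.1}$$

Here $x_0=0$, $\varphi_0=0$ and $q=d+c$. We regard $F(s,y)=(s,H(y))$ as a function of $(s,y)$ alone. If the equations remain solvable under small constant shifts, then $v(u)=u_0$, and (2.7) reads

$$\hat\varphi_n=\psi_{0n}(0)+o_p(n^{-1/2}).\tag{3.2}$$

Define $h=H/\|H\|:\mathbb S^{m-1}\to\mathbb S^{c-1}$ and its $d$-fold suspension

$$h^{(d)}:\mathbb S^{d+m-1}\to\mathbb S^{q-1},\qquad h^{(d)}(s,y)=\big(s,\|y\|\,h(y/\|y\|)\big).$$

Corresponding components of $F$ and $h^{(d)}$ have equal signs. Hence, on the sphere, the two maps are linearly homotopic in $\mathbb R^q\setminus\{0\}$.

Let $\mathcal N$ be the standard normal distribution function. A law $\nu$ on $\mathbb R$ *dominates* $N(0,1)$ if $\nu((-\infty,z])\le\mathcal N(z)$ for all $z$.

THEOREM 3.1

For program (3.1), every admissible integrand satisfies $\hat\varphi_n\ge\psi_{0n}(0)-o_p(n^{-1/2})$. Moreover:

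(i) If $h$ is not null-homotopic, then $\bar\varphi$ is Fréchet differentiable at $\mu$ in the Lipschitz norm, with derivative $\zeta\mapsto\zeta_0(0)$. In this case (3.2) holds for all admissible integrands satisfying (2.8).

(ii) If $h^{(d)}$ is not null-homotopic, then (3.2) holds for all admissible integrands.

(iii) If $h^{(d)}$ is null-homotopic, then each of the following is realized by some admissible integrand:

- (α) $n^{1/2}\hat\varphi_n$ converges in distribution to any prescribed law that dominates $N(0,1)$;
- (β) $\hat\varphi_n=\psi_{0n}(0)+\delta_n+O(2^{-n})$ almost surely, for any prescribed numbers $\delta_n\in[0,1]$;
- (γ) almost surely, the sampled program is infeasible for all large $n$.

In (iii) one can take $g_0(x,\omega)=\theta^2+\eta(\omega)$ with $\operatorname{Var}\eta=1$, and $\Sigma$ of rank $d$. The functions $g(\cdot,\omega)-\mu$ can be taken everywhere differentiable, with values and derivatives bounded uniformly in $\omega$.

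The proof is given in the appendix. Parts (i) and (iii) apply together when a nonzero homotopy class becomes zero under suspension. To obtain such a class, identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put

$$H_1(y)=\big(y_1^2\bar y_2,\ |y_1|^2-|y_2|^2\big),\qquad H_2(y)=\frac1{\|y\|}\Big(\frac{2y_1^2\bar y_2}{|y_1|},\ |y_1|^2-|y_2|^2\Big),$$

where $H_2$ is extended by continuity. The choice $H=H_1$, $d=1$ gives (1.1).

THEOREM 3.2

Let $d\ge1$ and let $H$ be $H_1$ or $H_2$. Then the conclusions of both (i) and (iii) in theorem 3.1 hold. A law on $\mathbb R$ is the limit of $n^{1/2}(\hat\varphi_n-\varphi_0)$, for some admissible integrand with $\operatorname{Var}g_0(0,\omega)=1$, if and only if it dominates $N(0,1)$. For $H=H_2$ the program is semialgebraic and satisfies assumption B with $\kappa=1$.

*Proof*

Write $H_2=K\circ W$, where

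$$W(y)=(y_1^2/|y_1|,\ y_2),\qquad K(y)=\|y\|^{-1}\big(2y_1\bar y_2,\ |y_1|^2-|y_2|^2\big).$$

The maps $K$ and $y_1\mapsto y_1^2/|y_1|$ preserve norms, are positively homogeneous of degree one, and are smooth away from the origin. Hence $H_2$ is Lipschitz. It is clearly semialgebraic.

On $\mathbb S^3$, the map $W$ has degree two and $K$ is the Hopf map, which generates $\pi_3(\mathbb S^2)\cong\mathbb Z$. So for $H_2$ the class of $h$ is twice a generator, and is nonzero. Its suspension is twice an element of $\pi_4(\mathbb S^3)\cong\mathbb Z/2$, and so vanishes, as do all further suspensions. (For these groups see [7, chapter 4].) The real components of $H_1$ and $H_2$ have equal signs, so $H_1$ gives the same class. Theorem 3.1 now yields the first two assertions.

For unit vectors $y,y'\in\mathbb C^2$, direct expansion gives

$$K(y)\cdot K(y')=2|y_1\bar y_1'+y_2\bar y_2'|^2-1.$$

Multiplying $y'$ by a unit complex number leaves $K(y')$ unchanged and can make the Hermitian product nonnegative. The angle between $y$ and $y'$ is then half the angle between their images. By homogeneity, surjectivity and the law of cosines, for any $y$ and $a$ there is $y'$ with $K(y')=a$ and $\|y'-y\|\le\|K(y)-a\|$. Halving angles gives the same property for $y_1\mapsto y_1^2/|y_1|$. The property passes to Cartesian products and compositions, and hence to $F$. □

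For the cubic program (1.1), every continuously differentiable admissible integrand gives the normal limit. Integrands that are everywhere differentiable with bounded gradients can instead give arbitrarily slow convergence, convergence to a wrong value, or no feasible point.

The probabilistic part of the construction is the following lemma, also proved in the appendix. Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the fair coin measure, with coordinates $\varepsilon_1,\varepsilon_2,\dots$. A bar with subscript $n$ denotes a sample mean.

LEMMA 3.3

Let $d\ge1$ and $M\ge3$. There are a random vector $X:\Omega\to\mathbb R^d$, a countable set $\mathscr W$ and, for each $e\in\mathscr W$, positive integers $n(e),T(e)$, a point $p(e)\in\mathbb R^d$ and a radius $\rho(e)>0$, with the following properties.

(1) $\|X\|\le1$, $EX=0$, and the covariance matrix of $X$ is nonsingular.

(2) Each value of $n(e)$ is taken only finitely often, $\|p(e)\|\le n(e)^{-1/4}$, and $\rho(e)\le\min\{2^{-n(e)},\|p(e)\|^2/(2M)\}$.

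(3) $\|p(e)-p(e')\|\ge M\max\{\rho(e),\rho(e')\}$ whenever $e\ne e'$.

(4) Almost surely, for every large $n$ there is $e^n\in\mathscr W$ with $n(e^n)=n$ such that

$$\|\bar X_n-p(e^n)\|\le\rho(e^n)/M,\qquad\varepsilon_{T(e^n)}(\omega_1)=\dots=\varepsilon_{T(e^n)}(\omega_n)=1.$$

Thus a coin is attached in advance to each ball of a separated family. The sample mean eventually always lands in a ball whose coin has shown $+1$ in every observation.

## 4. Validity of the first order expansion

The metrically regular example has nonsmooth equations and a matrix $\Sigma$ of corank three. We now show that, among semialgebraic programs with an interior solution, nonsmoothness is necessary and the corank cannot be lowered. Condition (2.8) is not assumed.

THEOREM 4.1

Let assumptions A and B hold, let $x_0$ be an interior point of $S$, and let $g$ be admissible. Then (2.7) holds in each of the following cases:

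(i) $F$ is continuously differentiable near $x_0$;

(ii) $\Sigma$ is nonsingular;

(iii) $F$ is semialgebraic near $x_0$, and $\Sigma$ has corank at most two.

If in addition $v$ has a directional derivative $v'(0;\cdot)$, then $n^{1/2}(\hat\varphi_n-\varphi_0)$ converges in distribution to $v'(0;Z(x_0))$.

The proof is in the appendix. Case (i) needs only the familiar replacement of a contraction argument by Brouwer's theorem (cf. [6]). It answers the question left after theorem 3.6 of [17].

COROLLARY 4.2

Suppose that $(\mathbf P_0)$ has a unique optimal solution $x_0$, which is interior to $S$, that $\mu$ is continuously differentiable near $x_0$, and that there is a unique Lagrange multiplier vector $\lambda$. Then, for every admissible $g$, the variable $n^{1/2}(\hat\varphi_n-\varphi_0)$ is asymptotically normal with mean zero and variance

$$\operatorname{Var}\Big\{g_0(x_0,\omega)+\sum_{i=1}^r\lambda_ig_i(x_0,\omega)\Big\}.$$

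*Proof*

Uniqueness of $\lambda$ implies the Mangasarian–Fromovitz condition [10], and hence assumption B [15]. Theorem 3.6 of [17], applied to constant perturbations, gives $v'(0;u)=u_0+\sum_{i=1}^r\lambda_iu_i$. Now apply theorem 4.1(i). □

The bound in case (iii) is sharp at every positive rank. Given $d\ge1$ and $c\ge3$, use $H(y,y')=(H_2(y),y')$ with $y'\in\mathbb R^{c-3}$ in (3.1). This program is semialgebraic and satisfies assumption B, and its map $h^{(d)}$ is null-homotopic. By theorem 3.1, the expansion (2.7) fails for an integrand whose matrix $\Sigma$ has rank $d$ and corank $c$.

The interior point assumption cannot be dropped either. Without it, failure occurs for linear equations with nonsingular covariance.

THEOREM 4.3

There is a compact nonconvex set $S\subset\mathbb R^5$ of points $(\theta,s,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ with the following properties. The program of minimizing $\theta^2$ over $S$ subject to $s=0$ satisfies assumptions A and B, with $x_0=0$ and $v(u)=u_0$ near $0$. Each of (α), (β) and (γ) is realized by a bounded, uniformly Lipschitz admissible integrand with $\operatorname{Var}g_0(0,\omega)=1$ and nonsingular $\Sigma$.

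By (2.6), the optimal value is again Fréchet differentiable in the Lipschitz norm.

Two questions remain open. We do not know whether case (iii) of theorem 4.1 extends to all Lipschitz maps $F$. Also, our vector $X$ is a lacunary coin-tossing series, and we do not know whether a counterexample exists in which $X$ has a density.

## Appendix

*Proof of lemma 3.3*

A *word* is a finite sequence $e=(e_1,\dots,e_T)$ of rationals in $[-1,1]$ with $e_T=1$ and $e_j<1$ for $j<T$. Let $T(e)$ be its length. Let $n(e)$ be the least positive integer $n$ for which all the numbers $n(1-e_j)/2$ are integers. Denote by $Q_N$ the set of rationals in $[-1,1]$ with denominator at most $N$. The entries of $e$ lie in $Q_{n(e)}$.

We choose vectors $a_T\in\mathbb R^d$ and radii $\rho_T$ inductively, starting from $\rho_0=1$. Take $a_T$ outside the rational span of its predecessors, with $\|a_T\|\le\rho_{T-1}/(2M)$. For $T\le d$, take it outside their real span as well.

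Let $\gamma_T(N)$ be the least distance between sums $\sum_{j\le T}e_ja_j$ with distinct coefficient vectors in $Q_N^T$. Then $0<\gamma_T(N)\le1$, and $\gamma_T(N)$ is nonincreasing in $N$. Choose $N_T\ge T$ with $N_T^{-1/4}\le\gamma_T(T)/2$, and put

$$\rho_T=\min\{\rho_{T-1}/2,\ \gamma_T(N_T)^2/(2M)\}.$$

It follows that

$$\rho_T\le2^{-T},\qquad\sum_{j>T}\|a_j\|\le\rho_T/M,\qquad\gamma_T(T)\ge\gamma_T(N_T)\ge2M\rho_T.\tag{1a}$$

Define

$$X=\sum_{j\ge1}\varepsilon_ja_j,\qquad p(e)=\sum_{j\le T(e)}e_ja_j,\qquad\rho(e)=\rho_{T(e)}.$$

Let $\mathscr W$ consist of the words with $n(e)\le T(e)\le4^{n(e)}$ and $\|p(e)\|\le n(e)^{-1/4}$. Property (1) is immediate. A word $e\in\mathscr W$ of length $T$ is a nonzero element of $Q_T^T$, so $\|p(e)\|\ge\gamma_T(T)$. This gives (2).

For (3), let $e\ne e'$ in $\mathscr W$ have lengths $T\le T'$. If $n(e')>N_T$, then $\|p(e')\|\le\gamma_T(T)/2$, so

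$$\|p(e)-p(e')\|\ge\gamma_T(T)/2\ge M\rho_T.$$

Otherwise the first $T$ entries of $e'$ form an element of $Q_{N_T}^T$. It differs from $e$, because a word ends at its first entry equal to $1$. By (1a),

$$\|p(e)-p(e')\|\ge\gamma_T(N_T)-\rho_T/M\ge M\rho_T.$$

For (4), fix $n\ge3$ and let $K_j$ be the number of observations with $\varepsilon_j=-1$. The $K_j$ are independent binomial $(n,1/2)$ variables. Let $T_n$ be the first $j$ with $K_j=0$, and let $e^n=(1-2K_j/n)_{j\le T_n}$. Then

$$\operatorname{Prob}\{T_n<n\}\le n2^{-n},\qquad\operatorname{Prob}\{T_n>4^n\}\le\exp(-2^n).$$

The sequence $K_j$ takes the value $0$ before the value $i\geq1$ with probability $1/(1+\binom ni)$. For $i=2,3$ this is summable in $n$. If both $2$ and $3$ occur before $0$, then $2n(e^n)/n$ and $3n(e^n)/n$ are integers. Since $n(e^n)\le n$, this forces $n(e^n)=n$.

By (1a), $\|\bar X_n-p(e^n)\|\le\rho_{T_n}/M$, which is at most $2^{-n}$ when $T_n\ge n$. By Hoeffding's inequality, the probabilities of $\|\bar X_n\|>n^{-1/4}/2$ are summable. The Borel–Cantelli lemma now shows that, almost surely, $e^n\in\mathscr W$ and (4) holds for all large $n$. □

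*Proof of theorem 3.1*

Consider a sequence (2.1). Along indices with $\bar\varphi(\xi_n)\le t_nw_0$, optimal solutions $x_n$ tend to $0$ by (2.2). Since $\theta^2\ge0$, along these indices

$$\bar\varphi(\xi_n)\ge t_n\zeta_{0n}(x_n)=t_nw_0+o(t_n).$$

This proves the lower bound.

Suppose that for large $n$ the data $\xi_n$ have a feasible point with $\theta=0$. These points also tend to $0$ by (2.2), so $\bar\varphi(\xi_n)=t_nw_0+o(t_n)$. By the arguments of section 2, it suffices to find such points for every sequence (2.1) in part (ii), and for sequences with $\operatorname{lip}(t_n\zeta_n)\to0$ in part (i).

In part (ii), for large $n$ the restriction of $F+t_n\zeta_{n,I}(0,\cdot,\cdot)$ to the unit sphere is homotopic to $h^{(d)}$ in $\mathbb R^q\setminus\{0\}$. So this map has a zero in the unit ball.

In part (i), split $t_n\zeta_{n,I}(0,s,y)$ into its first $d$ components $A_n(s,y)$ and its remaining components $A_n'(s,y)$. For large $n$ and $\|y\|\le1$, the map $s\mapsto-A_n(s,y)$ is a contraction of the unit ball with constant at most $1/2$. Its fixed point $s_n(y)$ is continuous in $y$. The maps $H(y)+A_n'(s_n(y),y)$ converge uniformly to $H$. Since $h$ is not null-homotopic, they eventually have a zero.

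We turn to part (iii).

*Step 1: removing one zero.* Since $h^{(d)}$ is null-homotopic, there is a continuous, nowhere vanishing map $\tilde F:\mathbb R^{d+m}\to\mathbb R^q$ equal to $F$ outside $B(0,1/2)$. Mollifying $\tilde F-F$ gives a smooth map $\phi$, supported in the open unit ball, such that $F+\phi$ has no zero. Choose $M$ so that

$$\|F+\phi\|>1/M\ \text{ on }B(0,1),\qquad M\ge\sup\|\phi\|+3,\tag{2a}$$

and apply lemma 3.3 with this $M$.

*Step 2: the integrand.* Let $\alpha_i\ge1$ be the degree of homogeneity of the $i$th component of $F$, and let $D_e=\operatorname{diag}(\rho(e)^{\alpha_i})$. Then $\|D_e\|\le\rho(e)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For levels $\ell_e\in[0,1]\cup\{4\}$, to be chosen in step 4, put

$$R_e(\theta,s,y)=\chi\Big(\frac{\theta^2-\ell_e}{\rho(e)}\Big)\,D_e\,\phi\Big(\frac{s-p(e)}{\rho(e)},\frac y{\rho(e)}\Big).$$

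On $S$ we have $\|R_e\|\le M\rho(e)$, and the derivatives of the $R_e$ have a common bound. Each $R_e$ vanishes outside the tube

$$U_e=\{x:\|(s-p(e),y)\|<\rho(e)\}.$$

These tubes are disjoint by property (3). Choose $\beta\in\mathbb R^d$ so that $\eta=\beta\cdot X$ has variance one, and define

$$g_0(x,\omega)=\theta^2+\eta(\omega),\qquad g_I(x,\omega)=\big(s-X(\omega),H(y)\big)+\sum_{e\in\mathscr W}\varepsilon_{T(e)}(\omega)R_e(x).\tag{3a}$$

At each $x$ at most one term of the sum is nonzero, so $g(x,\cdot)$ is measurable with mean $\mu(x)$. The finite partial sums have uniformly bounded derivatives, so the full sum is Lipschitz uniformly in $\omega$.

By property (2), the tubes form a locally finite family away from the axis $s=0$, $y=0$, and the sum is smooth there. On $U_e$ we have $\|s\|\ge\|p(e)\|/2$, so the norm of the sum is everywhere at most $2\|s\|^2$. On the axis the sum therefore vanishes and has derivative zero. Thus $g$ has the stated regularity, and $\Sigma=\operatorname{diag}(\operatorname{Cov}X,0)$ has rank $d$.

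*Step 3: the sampled feasible set.* Let $n$ be large and let $e=e^n$ be given by property (4). Write $\rho=\rho(e)$ and $p=p(e)$.

Outside all the tubes, the sampled equations are $s=\bar X_n$ and $H(y)=0$. Their solutions lie in $U_e$, so there is no feasible point outside the tubes.

In a tube $U_{e'}$ with $e'\ne e$, property (3) and (2a) give

$$\|s-\bar X_n\|\ge(M-2)\max\{\rho,\rho(e')\}>\rho(e')\sup\|\phi\|.$$

Hence the first $d$ sampled equations cannot all hold there.

In $U_e$, the sample mean of $\varepsilon_{T(e)}$ equals one. If also $\theta^2\le\ell_e$, then with $z=\rho^{-1}(s-p,y)$ we have

$$\psi_{n,I}(x)=D_e\big[F(z)+\phi(z)-\rho^{-1}(\bar X_n-p,0)\big].$$

This is nonzero by (2a) and property (4).

Every feasible point therefore has $\theta^2>\ell_e$. If $\ell_e\le1$, the point $((\ell_e+\rho)^{1/2},\bar X_n,0)$ is feasible, because the factor $\chi$ vanishes there. In that case

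$$\ell_{e^n}\le\hat\varphi_n-\bar\eta_n\le\ell_{e^n}+2^{-n}.\tag{4a}$$

*Step 4: the levels.* Taking all $\ell_e=4$ gives (γ). Taking $\ell_e=\delta_{n(e)}$ gives (β), since $\psi_{0n}(0)=\bar\eta_n$.

For (α), let $Q$ be the quantile function of the prescribed law $\nu$, and put $\Delta(z)=Q(\mathcal N(z))-z$. Domination gives $\Delta\ge0$, and $\Delta$ has at most countably many discontinuities. Take

$$\ell_e=\min\big\{1,\ n(e)^{-1/2}\Delta\big(n(e)^{1/2}\beta\cdot p(e)\big)\big\}.$$

The variables $z_n=n^{1/2}\beta\cdot p(e^n)$ differ from $n^{1/2}\bar\eta_n$ by $o(1)$ almost surely, so they converge in distribution to $N(0,1)$. By (4a), almost surely,

$$n^{1/2}\hat\varphi_n=z_n+\min\{n^{1/2},\Delta(z_n)\}+o(1).$$

By the continuous mapping theorem, the limit law is that of $Q(\mathcal N(z))$ for standard normal $z$. This law is $\nu$. □

For theorem 4.1 we need a lemma on limits of rescaled constraints. Fix $L,\kappa>0$. Let $\mathscr G$ be the class of $L$-Lipschitz maps $G:\mathbb R^k\to\mathbb R^q$ with $G(0)=0$ such that, for all $y$ and $a$, some $y'$ satisfies

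$$G(y')=a,\qquad\|y'-y\|\le\kappa\|G(y)-a\|.\tag{5a}$$

This class is compact under locally uniform convergence. It is invariant under the rescalings $G\mapsto[G(y+\rho\,\cdot)-G(y)]/\rho$. Its members are Lipschitz quotient maps in the sense of [2], and the idea of approximating them by affine maps on balls of a definite relative size comes from that paper.

Following [8], call $a$ a *stable value* of $G$ on a closed ball if every continuous map sufficiently close to $G$ on that ball takes the value $a$ there. The stable values form an open set.

LEMMA A1

Let $G\in\mathscr G$, let $\epsilon>0$, and let $V$ be a linear subspace of $\mathbb R^q$. Suppose that one of the following holds:

(i) $G$ is linear;

(ii) $V=\mathbb R^q$;

(iii) $G$ is semialgebraic on $B(0,\kappa\epsilon)$, and $V$ has codimension at most two.

Then almost every $a\in V$ with $\|a\|<\epsilon$ is a stable value of $G$ on $B(0,\kappa\epsilon)$. Here $V$ carries its Lebesgue measure, or the unit mass if $V=\{0\}$.

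*Proof*

If $G$ is differentiable at $y$, its derivative is a limit of rescalings. It therefore lies in $\mathscr G$ and is onto. On a suitable $q$-dimensional plane through $y$, the map $G-G(y)$ has an isolated zero of degree $\pm1$. Hence $G(y)$ is stable on every ball centered at $y$. Together with (5a), this proves (i).

For (ii), we first show that there is $\sigma>0$ such that every $G\in\mathscr G$ has a ball of radius $\sigma$ consisting of values stable on $B(0,1)$. By Rademacher's theorem and the preceding paragraph, each $G$ has a stable value. Say that this value survives all perturbations of size $3\sigma_G$. Then all values within $\sigma_G$ of it are stable for all maps within $\sigma_G$ of $G$ on $B(0,1)$. A finite subcover of $\mathscr G$ gives $\sigma$.

Now let $\|a\|<\epsilon$, and write $a=G(y)$ with $\|y\|<\kappa\epsilon$. By rescaling at $y$, for each small $\rho$ the ball $B(a,L\rho)$ contains a ball of radius $\sigma\rho$ of stable values. So the measurable set of unstable $a$ with $\|a\|<\epsilon$ contains no density point of itself. It therefore has measure zero.

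For (iii), let $c\in\{1,2\}$ be the codimension, and write $G=(G_V,G_\perp)$ according to $V\oplus V^\perp$. Put

$$Y=\{y:\|y\|<\kappa\epsilon,\ G_\perp(y)=0\}.$$

By semialgebraic stratification [3], there is a dense semialgebraic subset $Y'\subset Y$ near each point of which $Y$ is a $C^1$ manifold and $G|_Y$ is $C^1$. The set $G(Y')$ is semialgebraic and dense in $G(Y)$, which contains $\{a\in V:\|a\|<\epsilon\}$. Hence $G(Y')$ contains almost all of that set. It remains to show that $G(\bar y)$ is stable for each $\bar y\in Y'$.

Choose semialgebraic $C^1$ coordinates $(y',y'')\in\mathbb R^{k-l}\times\mathbb R^l$ centered at $\bar y$, in which a small neighborhood $U$ is a product of open balls and $Y\cap U=\{y''=0\}$. Since $G$ is open, $l\ge1$. We claim that $l=c$ and that $y''\mapsto G_\perp(0,y'')$ has nonzero degree at $0$.

If $c=1$, then $G_\perp$ takes both signs on $U$, so $U\setminus Y$ is disconnected. Thus $l=1$ and the signs on the two sides are opposite, as claimed.

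If $c=2$, identify $V^\perp$ with $\mathbb C$ and suppose that the claim fails. Either $l\ne2$, and the components of $U\setminus Y$ are simply connected, or $l=2$ and the winding number is zero. In both cases $G_\perp$ has a continuous argument $\vartheta$ on $U\setminus Y$. The subset of $U$ where $G_\perp$ is real and positive is semialgebraic, so it has finitely many components. Hence $\vartheta$ takes only finitely many values in $2\pi\mathbb Z$.

Fix $\alpha\in(0,1)$ with $L\kappa\alpha\le1/2$, and any positive integer $J$. By (5a), there are points $y^0,\dots,y^J$ with

$$G(y^j)=G(\bar y)+\delta\exp(\mathrm ij\alpha),\qquad\|y^0-\bar y\|\le\kappa\delta,\qquad\|y^{j+1}-y^j\|\le\kappa\delta\alpha,$$

where distances and segments refer to the original coordinates. For small $\delta>0$, the polygon through these points lies in $U$. On its $j$th segment, $G_\perp$ stays within $\delta/2$ of $\delta\exp(\mathrm ij\alpha)$. So the segment avoids $Y$, and $\vartheta$ changes by exactly $\alpha$ along it. The range of $\vartheta$ thus contains intervals of arbitrarily large length $J\alpha$. This contradiction proves the claim.

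Applying (5a) to targets in $V$ shows that the derivative of $y'\mapsto G_V(y',0)$ at $0$ is onto $V$. Restrict $y'$ to a subspace on which this derivative is an isomorphism. On the resulting $q$-dimensional slice, consider the homotopy

$$(y',y'')\mapsto\big(G_V(y',\tau y'')-G_V(0,0),\ G_\perp(\tau y',y'')\big),\qquad0\le\tau\le1.$$

On a small ball it vanishes only at the origin, since the second component forces $y''=0$ and the first then forces $y'=0$. At $\tau=0$ it is a product of maps of nonzero degree. At $\tau=1$ it is $G-G(\bar y)$. Hence $G(\bar y)$ is stable. □

*Proof of theorem 4.1*

Let $t_n=n^{-1/2}$, let $L$ be a Lipschitz constant of $\mu$, and let $V$ be the range of $\Sigma$. It suffices to prove (2.7) along a further subsequence of any given subsequence.

Let $\mathscr D$ be a countable dense subset of $\{u\in\mathbb R^{r+1}:u_I\in V\}$. For $u\in\mathscr D$ and large $n$, choose an optimal solution $x_n(u)$ for $\mu+t_nu$. Then $x_n(u)\to x_0$. Put

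$$G_n^u(y)=t_n^{-1}\big[F(x_n(u)+t_ny)-F(x_n(u))\big].$$

Since $x_0$ is interior, these maps are eventually defined on any given ball. By a diagonal argument, we may assume that they converge locally uniformly to maps $G^u$, for all $u\in\mathscr D$. By (2.3), $G^u\in\mathscr G$.

In case (i), $G^u$ is the derivative of $F$ at $x_0$. In case (iii), the graphs of the $G_n^u$ over a fixed closed ball belong to one bounded semialgebraic family of compact sets. Every Hausdorff limit of members of such a family is semialgebraic [12], so $G^u$ is semialgebraic on each ball. Lemma A1 therefore applies in all three cases.

Taking a countable union, we obtain a null set $V_0\subset V$ with the following property. If $a\in V\setminus V_0$, $u\in\mathscr D$, $\epsilon$ is rational and $\|u_I-a\|<\epsilon$, then $u_I-a$ is a stable value of $G^u$ on $B(0,\kappa\epsilon)$.

The set $V_0$ is not random, and $Z_I(x_0)$ is a nondegenerate Gaussian vector in $V$. So it is enough to prove (2.5) for sequences (2.1) with these $t_n$ and with $w_I\in V\setminus V_0$.

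Fix a rational $\epsilon>0$. Choose $u\in\mathscr D$ with

$$|u_0-w_0|<\epsilon,\qquad\|u_I-w_I\|<\epsilon,\qquad L\kappa\epsilon<u_i-w_i<(L\kappa+1)\epsilon\quad(i>q).$$

Since $F(x_n(u))=-t_nu_I$, we have

$$t_n^{-1}\xi_{n,I}(x_n(u)+t_ny)\to G^u(y)-(u_I-w_I)$$

uniformly on $B(0,\kappa\epsilon)$. By stability, for large $n$ the map $\xi_{n,I}$ has a zero $x_n'$ within $\kappa\epsilon t_n$ of $x_n(u)$. For $i>q$ and large $n$,

$$\xi_{in}(x_n')\le t_n\big(-u_i+L\kappa\epsilon+w_i+o(1)\big)<0,$$

so $x_n'$ is feasible. Consequently

$$\bar\varphi(\xi_n)\le\xi_{0n}(x_n')\le v(t_nu)+(L\kappa+1)\epsilon t_n+o(t_n)\le v(t_nw)+C\epsilon t_n+o(t_n),$$

with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ and using (2.4) gives (2.5), and hence (2.7). The last assertion follows from the finite dimensional delta method, since $v$ is Lipschitz near $0$. □

*Proof of theorem 4.3*

Regard $s$ and $y$ as complex numbers. We use a variant of the classical arc-valued multifunction without a continuous selection (see [1, chapter 1]):

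$$\Gamma_1(s)=\begin{cases}\text{the unit circle},&|s|\le1/4,\\ \{\exp(\mathrm i\alpha)\,s/|s|:\ |\alpha|\le\pi(2-4|s|)\},&1/4\le|s|\le1/2,\\ \{2(1-|s|)\,s/|s|\},&1/2\le|s|\le1,\\ \{0\},&|s|\ge1.\end{cases}$$

It is Lipschitz in the Hausdorff metric. Put $\phi(s,y)=\chi_1(s)\chi_2(y)(y-s)$, where $\chi_1,\chi_2$ are smooth, compactly supported and $[0,1]$-valued. We take $\chi_1=1$ for $|s|\le1/2$, $\chi_1=0$ for $|s|\ge3/4$, and $\chi_2=1$ for $|y|\le1$.

On the graph of $\Gamma_1$ we have $|s+\phi(s,y)|\ge1/2$. Indeed, for $|s|\le1/2$ the sum equals $y$, which has modulus one. For $1/2\le|s|\le3/4$ it is a convex combination of $s$ and $y$, which lie on the same ray and have modulus at least $1/2$. For larger $|s|$ it equals $s$.

Apply lemma 3.3 with $d=2$ and $M=\sup|\phi|+3$. Put

$$\Gamma(s)=\rho(e)\,\Gamma_1\big((s-p(e))/\rho(e)\big)\quad\text{if }|s-p(e)|<\rho(e)\text{ for some }e\in\mathscr W,$$

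and $\Gamma(s)=\{0\}$ otherwise. The rescaled copies of $\Gamma_1$ share a Lipschitz constant and differ from $\{0\}$ only on disjoint discs. Hence $\Gamma$ is Lipschitz. By property (2), $\Gamma(0)=\{0\}$. Let

$$S=\{(\theta,s,y):|\theta|\le2,\ |s|\le2,\ y\in\Gamma(s)\}.$$

This set is compact, the unique optimal solution is $0$, and $v(u)=u_0$ near $0$. Assumption B follows from the Lipschitz property of $\Gamma$.

Define $g$ as in (3a), with $s-X$ in place of $(s-X,H(y))$, with the present $\phi$, and with $D_e$ equal to $\rho(e)$ times the identity. Use the disjoint tubes $U_e=\{x:|s-p(e)|<\rho(e)\}$. As in step 2 of the proof of theorem 3.1, $g$ is bounded, uniformly Lipschitz and admissible. Now $\Sigma=\operatorname{Cov}X$ is nonsingular.

As in step 3, all sampled feasible points lie in $U_e$ for $e=e^n$. For $x\in S\cap U_e$, the point $(s-p(e),y)/\rho(e)$ belongs to the graph of $\Gamma_1$. Since $1/2>1/M$, no such $x$ with $\theta^2\le\ell_e$ is feasible. If $\ell_e\le1$, then $((\ell_e+\rho(e))^{1/2},\bar X_n,y)$ is feasible for any $y\in\Gamma(\bar X_n)$. Thus (4a) holds, and the choices of levels in step 4 complete the proof. □
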